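# The Size of Linear Programs with Vickrey Duals

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Vickrey auctions are traditionally derived from an allocation linear program whose dual variables are the agents' Vickrey-Clarke-Groves (VCG) payoffs. Lahaie and Lubin give up this property, correct the final prices by a discount, and obtain compact programs. We prove that restoring the property costs an exponential blow-up for every program whose constraints do not depend on the valuations. With $n$ agents and $m$ distinct items, size $2^{\Omega(\min\{n,m\})}$ is necessary once the unit-demand valuations are joined by copies of any one other fixed gross substitutes valuation.

We also determine how close smaller programs can come under gross substitutes. For $n\le m$ and $s\ge(n+m)^5$, the largest share of the total VCG payoff that size $s$ can guarantee is $\Theta(\min\{1,(\log s)/n\})$. For $(n+m)^5\le s\le 2^{\varepsilon n}$, where $\varepsilon>0$ is an absolute constant, the best worst-case ratio of revenue to VCG revenue is $1+m/\log s$, up to a factor $O(\log n)$. In contrast, the parameters of Lahaie and Lubin's prices and an efficient allocation already determine equilibrium prices that charge the VCG payments exactly.

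## 1 Introduction

An English auction ends at a price that clears the market and is also the winner's VCG payment. Bikhchandani et al. (2002) and de Vries et al. (2007) turned this coincidence into a design method. One writes the allocation problem as a linear program (LP) with a constraint for each agent, arranges for the multipliers of these constraints to be the VCG payoffs, and runs a primal-dual algorithm. For unit-demand agents the assignment LP suffices (Leonard, 1983). For gross substitutes valuations a suitable program exists, but it prices every bundle separately and is exponentially large (Bikhchandani and Ostroy, 2002).

Lahaie and Lubin (2025) avoid this cost by asking for less. Their program computes universal competitive equilibrium (UCE) prices, in the form of lower envelopes with $O(n(n+m))$ parameters. Winners do not pay these prices. The VCG payments are derived from them in a separate step. Lahaie and Lubin remark that, for heterogeneous items, the older requirement can be met in polynomial size only under unit demand. We know of no proof of a lower bound of this kind. It has therefore remained possible that a better formulation would be as compact as theirs and also quote the true payments, at least approximately.

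We rule this out for all programs whose constraints are fixed before the valuations are known, whatever auxiliary variables they use. Fix any gross substitutes valuation on $d$ items that is not unit-demand. A program with VCG duals for all profiles of unit-demand valuations and copies of this one must have size $2^{\Omega(\min\{n,m\}/d)}$ (Theorem 9). Yet a program of size $O(n+m)$ finds an efficient allocation on the same domain.

Approximation does not help much. Even if no agent wants more than two items, a program of size $s$ can guarantee the agents only an $O((\log s)/\min\{n,m\})$ share of their total VCG payoff (Theorem 10). With larger demands and $\log s$ at most a small multiple of $n$, its revenue can be forced to $\Omega(m/\log s)$ times the VCG revenue (Theorem 12). The least item prices already achieve a ratio of $O(m)$. For all gross substitutes valuations and $s\ge(n+m)^5$, we construct programs that match the first bound when $n\le m$ and match the second up to a factor $O(\log n)$.

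The difficulty does not come from a lack of information. Taking coordinatewise minima of the price vectors in Lahaie and Lubin's envelope gives equilibrium prices that equal the VCG payments at the winning bundles, with no new real parameters (Theorem 2). The new envelope has exponentially many pieces, and the lower bound shows that no small program can produce the payoffs it implements.

*Scope.* The lower bounds are unconditional. They concern distinct items, and do not apply to formulations that treat all units as interchangeable. They also do not cover auctions that generate constraints in response to bids.

*Related Work.* Discounting from UCE prices is developed by Mishra and Parkes (2007). The closest impossibility results restrict prices or communication. Gul and Stacchetti (1999, 2000) show that item prices can exceed VCG payments, and that ascending item-price auctions cannot implement VCG for all gross substitutes valuations. Lahaie and Parkes (2008) prove that verifying VCG payments carries a communication overhead. Communication bounds cannot be exponential here, because $n+1$ equilibria in item prices suffice to verify the outcome.

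Our lower bound belongs to the theory of extended formulations begun by Yannakakis (1991), and our model of a program follows Chan et al. (2016). Unlike the usual results in that theory, it concerns a problem whose optimal value is computed by a small program. The inequalities at stake are instances of the flow cover and submodular inequalities for fixed-charge problems (Padberg et al., 1985; Wolsey, 1989). In that area, Kolliopoulos and Moysoglou (2013) prove lower bounds for formulations without auxiliary variables, and Bazzi et al. (2017) construct small approximate formulations for a single demand.

Our proof uses the direct-sum and cut-and-paste arguments of Bar-Yossef et al. (2004), with random relabeling as in Raz and Wigderson (1992). It exploits the linear growth of a slack, an idea due to Rothvoss (2017) and developed with information theory by Braun and Pokutta (2015) and Göös et al. (2018). Lemma 6 plays the role of the homogeneity lemma in the last of these papers.

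*Outline.* Section 2 defines allocation programs and their size. Section 3 gives the constructions, and Section 4 proves the main lower bound. Section 5 applies both to exact payments, payoffs and revenue. Section 6 lists open questions.

## 2 The Model

There is a set $N$ of $n$ agents and a set $M$ of $m$ items, each in unit supply. Agent $i$ has a monotone valuation $v_i:2^M\to\mathbf R_+$ with $v_i(\emptyset)=0$. An *allocation* $K=(S_1,\dots,S_n)$ consists of disjoint bundles, and its value is $v(K)=\sum_i v_i(S_i)$. Let $V(A)$ be the largest value attainable by the agents in $A\subseteq N$, and write $N^{-i}=N\setminus\{i\}$. Logarithms are to base 2.

Fix an efficient allocation $K^*=(S_1^*,\dots,S_n^*)$. The *VCG payoff* and *VCG payment* of agent $i$ are
$$\pi_i^*=V(N)-V(N^{-i}),\qquad g_i=v_i(S_i^*)-\pi_i^*=V(N^{-i})-\sum_{j\ne i}v_j(S_j^*).$$
Both are nonnegative. Prices $\rho_i:2^M\to\mathbf R_+$ with $\rho_i(\emptyset)=0$ are *competitive equilibrium* (CE) prices supporting $K^*$ if each $S_i^*$ maximizes $v_i-\rho_i$ and $K^*$ maximizes $\sum_i\rho_i(S_i)$ over all allocations.

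### 2.1 Gross Substitutes

For item prices $p$, let $p(S)=\sum_{e\in S}p_e$ and $u_i(p)=\max_S\,[v_i(S)-p(S)]$. The maximizers are the *demanded* bundles. A valuation is *gross substitutes* if, whenever some prices rise, the items of a demanded bundle whose prices did not change are still contained in some demanded bundle. It is *unit-demand* if each bundle is worth as much as its best item. We use three standard facts about gross substitutes.

- **(F1)** For each $A\subseteq N$, the minimum of $p(M)+\sum_{i\in A}u_i(p)$ over $p\ge0$ is $V(A)$. The minimizers are called *Walrasian prices*. Given an efficient allocation for $A$, they are exactly the vectors $p\ge0$ at which each agent demands its bundle and each unsold item is free. There is a coordinatewise least such vector (Kelso and Crawford, 1982; Gul and Stacchetti, 1999).
- **(F2)** Both $v_i$ and $u_i$ are submodular (Gul and Stacchetti, 1999; Ausubel and Milgrom, 2002).
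- **(F3)** Add $m$ dummy items, and pad each demanded bundle to size $m$ with dummies in all possible ways. The resulting sets are the bases of a matroid. This follows from $M^\natural$-concavity (Fujishige and Yang, 2003; Murota, 2003).

### 2.2 Allocation Programs

**Definition.** An *allocation program* is a finite system of linear equations and inequalities in variables $\xi$, together with:

1. a feasible point $\xi^K$ for each allocation $K$;
2. for each agent $i$, a distinguished *agent constraint* $z_i(\xi)\le1$ of the system, with $z_i(\xi^K)=0$ whenever $S_i=\emptyset$;
3. for each profile $v$ in its domain, an affine objective $w_v$ with $w_v(\xi^K)=v(K)$ for all $K$.

Only the objective depends on $v$.

In the usual formulations, $x_i(S)\ge0$ indicates that agent $i$ receives the nonempty bundle $S$, and $z_i=\sum_Sx_i(S)$. An auction handles all these variables with one demand query, so we do not charge for them individually. A *bid vector* of agent $i$ is a family of nonnegative variables indexed by nonempty bundles, which at each point $\xi^K$ vanishes outside the coordinate $S_i$. An agent may have several bid vectors.

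The *size* of a program is its number of bid vectors plus its number of other inequalities. Equations are free. A lower bound on size is thus also a lower bound on the ordinary number of inequalities. Counted this way, the item-price LP has size $O(n+m)$. Lahaie and Lubin's UCE program, written with one supply constraint per item and economy, has size $O(n(n+m))$.

Write the inequalities other than the agent constraints as $h_\nu(\xi)\ge0$, including the sign constraints on bid vectors.

**Definition.** A program *supports* the payoffs $\pi\in\mathbf R_+^N$ at $v$ if there are multipliers $f_\nu\ge0$ such that
$$V(N)-w_v(\xi)=\sum_i\pi_i\,(1-z_i(\xi))+\sum_\nu f_\nu h_\nu(\xi)\tag{1}$$
for every $\xi$ satisfying the equations. The associated *revenue* is $V(N)-\sum_i\pi_i$.

By LP duality, this says that the program has optimal value $V(N)$ and that $\pi$ is part of an optimal dual solution. A program is *exact* on a domain if it supports some payoffs at every profile there. Evaluating (1) at an efficient allocation for $N^{-i}$ gives
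$$0\le\pi_i\le\pi_i^*.\tag{2}$$
The method of Bikhchandani et al. (2002) needs a program that supports $\pi^*$ itself.

## 3 Linear Programming Formulations

Throughout this section the valuations are gross substitutes. We first construct prices that charge the VCG payments, and then programs that do so for a chosen set of agents.

### 3.1 Envelopes without Discounts

Let $p^0$ be Walrasian for $N$, and let $p^j$ be Walrasian for $N^{-j}$. Define the *regret*
$$r_i(p)=u_i(p)-v_i(S_i^*)+p(S_i^*)\ge0,$$
and put $r_i^j=r_i(p^j)$. By (F1), $r_i(p^0)=0$ and
$$g_j=p^j(M)+\sum_{i\ne j}\big[r_i^j-p^j(S_i^*)\big]\ \ge\ p^j(S_j^*)+\sum_{i\ne j}r_i^j.\tag{3}$$

Fix $L\subseteq N$. Set the payment $\tau_i$ to $g_i$ for $i\in L$ and to $p^0(S_i^*)$ otherwise. Let $\pi_i^L=v_i(S_i^*)-\tau_i\ge0$. For $R\subseteq L$, let $q^R$ be the coordinatewise minimum of $p^0$ and the vectors $p^j$ with $j\in R$. For $i\notin R$, define the offset
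$$\alpha_i^R=\tau_i-q^R(S_i^*)+\sum_{j\in R}r_i^j.$$

The next lemma draws on the submodularity argument by which Ausubel and Milgrom (2002) place the VCG payoffs in the core.

**Lemma 1.** For every $R\subseteq L$:

- (a) $v_i(S)-\pi_i^L\le q^R(S)+\alpha_i^R$ for all $i\notin R$ and all $S$;
- (b) $\alpha_i^R\ge0$ for all $i\notin L$;
- (c) $q^R(M)+\sum_{i\notin R}\alpha_i^R\le\sum_{i\in N}\tau_i$.

*Proof.* The function $r_i$ is submodular and nonnegative, so $r_i(p\wedge p')\le r_i(p)+r_i(p')$. Hence $r_i(q^R)\le\sum_{j\in R}r_i^j$, which rearranges to (a). Part (b) holds because $q^R\le p^0$.

Unsold items are free under $p^0$, and therefore under $q^R$. The left side of (c) thus equals
$$\sum_{i\notin R}\tau_i+\sum_{j\in R}\Big[q^R(S_j^*)+\sum_{i\notin R}r_i^j\Big].$$
By (3), each bracket is at most $g_j=\tau_j$. ∎

**Theorem 2.** Take $L=N$. Let $\rho_i(\emptyset)=0$ and, for nonempty $S$,
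$$\rho_i(S)=\max\Big\{0,\ \min_{R\subseteq N^{-i}}\big[q^R(S)+\alpha_i^R\big]\Big\}.$$
Under gross substitutes these are CE prices supporting $K^*$, and $\rho_i(S_i^*)=g_i$ for every $i$.

*Proof.* At $S_i^*$, the piece indexed by $R$ has value $g_i+\sum_{j\in R}r_i^j$, which is least when $R=\emptyset$. Also $g_i=0$ if $S_i^*=\emptyset$. So $\rho_i(S_i^*)=g_i$, and this bundle gives utility $\pi_i^*\ge0$. By Lemma 1(a), no bundle gives more.

Given any allocation, let $R$ be the set of agents whose bundles have price zero. The revenue is at most $\sum_{i\notin R}[q^R(S_i)+\alpha_i^R]$, which is at most $\sum_ig_i$ by Lemma 1(c). ∎

By the equality in (3), these prices are determined by $K^*$, the vectors $p^j$ and the numbers $r_i^j$. All of these are available from Lahaie and Lubin's program. At an optimum of their dual, agent $i$'s piece for economy $j$ is $p^j(S)+u_i(p^j)$, up to a constant that depends only on $i$. So $r_i^j$ is the gap between pieces $j$ and $0$ at the bundle $S_i^*$.

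### 3.2 A Hierarchy of Programs

Let $\mathcal L$ be a nonempty family of sets of at most $t$ agents. For each $L\in\mathcal L$ we branch on the set $R\subseteq L$ of agents who receive nothing, as in lift-and-project (Balas et al., 1993). The variables are bid vectors $x_i$, weights $\lambda^{LR}\ge0$, and bid vectors $x_i^{LR}$ for $i\notin R$. Write $|x|$ for the sum of the coordinates of $x$. The program $P(\mathcal L)$ maximizes $\sum_i\sum_Sv_i(S)x_i(S)$ subject to
$$
\begin{aligned}
[\pi_i]\qquad &|x_i|\le1 &&\forall i\\
&\textstyle\sum_{R\subseteq L}\lambda^{LR}=1 &&\forall L\\
&x_i=\textstyle\sum_{R\subseteq L\setminus\{i\}}x_i^{LR} &&\forall L,\ \forall i\\
&|x_i^{LR}|=\lambda^{LR} &&\forall L,R,\ \forall i\in L\setminus R\\
&|x_i^{LR}|\le\lambda^{LR} &&\forall L,R,\ \forall i\notin L\\
&\textstyle\sum_{i\notin R}\sum_{S\ni e}x_i^{LR}(S)\le\lambda^{LR} &&\forall L,R,\ \forall e\in M.
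\end{aligned}
$$
An allocation is represented by putting weight one, for each $L$, on the branch $R=\{i\in L:S_i=\emptyset\}$.

**Theorem 3.** The program $P(\mathcal L)$ has size at most $4|\mathcal L|2^t(n+m)$. At every gross substitutes profile it supports $\pi^L$ for every $L\in\mathcal L$.

*Proof.* The size is at most $2n+|\mathcal L|2^t(2n+m+1)$, which gives the stated bound. Fix $L\in\mathcal L$. For each $R\subseteq L$, Lemma 1 and the last three constraints give
$$\sum_{i\notin R}\sum_S\big(v_i(S)-\pi_i^L\big)x_i^{LR}(S)\le\lambda^{LR}\Big[q^R(M)+\sum_{i\notin R}\alpha_i^R\Big]\le\lambda^{LR}\sum_i\tau_i.$$
Summing over $R$ yields $w_v-\sum_i\pi_i^Lz_i\le\sum_i\tau_i$.

This derivation does not use the agent constraints, and the inequality is tight at $\xi^{K^*}$. By Farkas' lemma, its slack is a nonnegative combination of the $h_\nu$ on the solutions of the equations. Since $\sum_i(\tau_i+\pi_i^L)=V(N)$, this is (1). ∎

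In particular, $\mathcal L=\{N\}$ supports the VCG payoffs in size $O(2^n(n+m))$.

## 4 The Lower Bound

We use markets in which demand exceeds supply by one unit. Walrasian prices then leave the agents nothing, and the slack in the item-price dual is a sum of one term per unsold item. We show that every small program must also account for unsold items almost separately. It therefore cannot offer a quantity discount.

### 4.1 Factorizations

Given payoffs $\pi(v)$ for each profile in a family, define the *slack*
$$\Delta(v,K)=V(N)-v(K)-\sum_{i:S_i=\emptyset}\pi_i(v).$$
Call a set of allocations *narrow* if each agent receives at most two different bundles across it. An *$s$-factorization* is an expression $\Delta(v,K)=\sum_\nu f_\nu(v)h_\nu(K)$, with finitely many terms and nonnegative factors, such that on any narrow set all but at most $2s$ of the $h_\nu$ vanish identically.

**Lemma 4.** If a program of size $s$ supports $\pi(v)$ at every $v$ in the family, then $\Delta$ has an $s$-factorization.

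*Proof.* Evaluating (1) at $\xi^K$ gives
$$\Delta(v,K)=\sum_i\pi_i(v)\cdot\mathbf 1[S_i\ne\emptyset]\,(1-z_i(\xi^K))+\sum_\nu f_\nu(v)\,h_\nu(\xi^K).$$
On a narrow set, each bid vector contributes at most two factors that are not identically zero. Every other inequality contributes at most one. ∎

### 4.2 Hard Markets

Fix integers $c\ge2$ and $\ell\ge1$. Take $4\ell+4$ *small* agents with capacity $\gamma_i=1$, $2\ell+1$ *large* agents with capacity $\gamma_i=c$, and $(c+1)(3\ell+1)$ items. These fit whenever $n\ge11\ell$ and $m\ge6c\ell$. Any remaining agents have zero valuations and receive nothing, and any remaining items are unused.

A *market* $X$ is a set of *active* agents and *wanted* items such that the total active capacity exceeds the number of wanted items by exactly one. If $W$ is the set of wanted items, an active agent has valuation
$$v_i(S)=\min\{\gamma_i,|S\cap W|\}.$$
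All other valuations are zero. These are matroid rank functions, and hence gross substitutes.

We have $V(N)=|W|$, and $\pi_i^*=\gamma_i-1$ for each active agent. With $a$ active small agents and $b$ active large ones, the total VCG payoff is $b(c-1)$ and the VCG revenue is $a+b-1$.

Call an allocation *regular* if each small agent gets at most $c$ items and each large agent gets exactly $c$ or none. For the rest of this section we assume:

> **(A)** Each market $X$ is assigned payoffs $\pi(X)$ satisfying (2), and the slack has an $s$-factorization over markets and regular allocations.

By (2), only active large agents can have nonzero payoffs.

**A random embedding.** A *block* is one agent together with some items. Its *shape* is the agent's type and the number of items. To *serve* a block is to give its items to its agent. Partition the agents and items into the following parts.

- The *core* has four small agents, one large agent $B$, and a set $E$ of $c+1$ items.
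- There are $\ell$ *market blocks* for each of the shapes (small, $1$) and (large, $c$).
- There are $\ell$ *allocation blocks* for each entry in the list (small, $1$), (large, $c$), (small, $\lfloor\frac{c+1}2\rfloor$), (small, $\lceil\frac{c+1}2\rceil$).

Let $x$ be a market within the core and $y$ a regular allocation within the core. Extend $x$ to a market $X$ by adding each market block with probability $1/2$. Extend $y$ to an allocation $K$ by serving every market block, and serving each allocation block with probability $1/2$. Finally, relabel both by a uniformly random permutation $\sigma$ that preserves the small agents, the large agents and the items. All these choices are independent.

The blocks outside the core contribute nothing to the slack. So $\Delta(\sigma X,\sigma K)$ is the number of items in $x$ minus the value of $y$ in $x$. The one exception is when $B$ is active and receives nothing, in which case $\pi_{\sigma B}(\sigma X)$ is subtracted as well.

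Define a nonnegative vector $\psi(x,y)$ with coordinates
$$\psi(x,y)_{\sigma,\nu}=\Big(\Pr[\sigma]\;\mathbf E[f_\nu(\sigma X)\mid\sigma]\;\mathbf E[h_\nu(\sigma K)\mid\sigma]\Big)^{1/2}.$$
Because $X$ and $K$ are independent, its squared Euclidean norm is
$$\|\psi(x,y)\|^2=\mathbf E\,\Delta(\sigma X,\sigma K).\tag{4}$$
Writing $\odot$ for the coordinatewise product, we also have the cut-and-paste identity
$$\psi(x,y)\odot\psi(x',y')=\psi(x,y')\odot\psi(x',y).\tag{5}$$
In the second argument of $\psi$, a block $P$ denotes the core allocation that serves only $P$, and $\emptyset$ denotes the empty allocation. Put $\delta=\sqrt{2\log(2s)/\ell}$.

### 4.3 Separating the Items

The first lemma says that a small factorization hardly notices a block that leaves the slack unchanged.

**Lemma 5.** Let $x$ consist of two small agents and one item of the core, and let $P$ be a block in the core disjoint from $x$.

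- (a) If $P$ has the shape of an allocation block, then $\psi(x,\emptyset)$ and $\psi(x,P)$ are unit vectors at distance at most $\delta$.
- (b) If $P$ has the shape of a market block, then $\psi(x,P)$ and $\psi(x\cup P,P)$ are unit vectors at distance at most $\delta$.

*Proof.* Treat $P$ as one more allocation block in case (a), and as one more market block in case (b). Let $\beta_0$ be its fair coin. Let $\beta_1,\dots,\beta_\ell$ be the coins of $\ell$ blocks outside the core with the same role and shape.

The slack is $1$ in every outcome. We can therefore draw an index $T$ that equals $\nu$ with conditional probability $f_\nu(\sigma X)h_\nu(\sigma K)$. Given $\sigma$, the possible allocations form a narrow set, so $T$ takes at most $2s$ values. As the coins are independent, their mutual informations with $T$ satisfy
$$\sum_{k=0}^{\ell}I(T;\beta_k\mid\sigma)\le H(T\mid\sigma)\le\log(2s).$$

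Let $\iota$ be a type-preserving involution that swaps $P$ with block $k$ and fixes everything else. Replacing $\sigma$ by $\sigma\iota$ and swapping $\beta_0$ with $\beta_k$ preserves the distribution and leaves $(\sigma X,\sigma K)$ unchanged. All terms of the sum are therefore equal. Since $\beta_0$ is independent of $\sigma$, we obtain $I(\sigma,T;\beta_0)\le\log(2s)/\ell$.

The two vectors in the statement are the coordinatewise square roots of the laws of $(\sigma,T)$ given $\beta_0=0$ and given $\beta_0=1$. If a fair bit selects between laws $\mu_0$ and $\mu_1$, its mutual information with the sample is at least $\frac12\|\sqrt{\mu_0}-\sqrt{\mu_1}\|^2$ (Bar-Yossef et al., 2004). The lemma follows. ∎

For distinct small core agents $a,a'$ and an item $e\in E$, write $\phi(a,a',e)=\psi(\{a,a',e\},\emptyset)$. This unit vector hardly depends on the agents.

**Lemma 6.** For distinct small core agents $a,a',a''$ and any $e'\in E$,
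$$\|\phi(a,a'',e')-\phi(a',a'',e')\|\le10\delta.$$

*Proof.* Choose $e\in E\setminus\{e'\}$. Let $P=\{a',e\}$, $P'=\{a'',e'\}$ and $x=\{a\}\cup P\cup P'$. Put
$$\chi=\psi(x,\emptyset),\qquad\theta=\psi(\{a\}\cup P,P'),\qquad\theta'=\psi(\{a\}\cup P',P).$$
By (4), $\|\chi\|^2=2$, the vectors $\theta$ and $\theta'$ have norm $1$, and $\psi(\{a\}\cup P,P)=0$. The last fact and (5) give $\langle\theta,\theta'\rangle=0$.

Again by (5),
$$\langle\chi,\theta\rangle=\big\langle\psi(x,P'),\ \psi(\{a\}\cup P,\emptyset)\big\rangle.$$
By Lemma 5, the two vectors on the right are unit vectors within $\delta$ of $\theta$. Their inner product is thus at least $1-2\delta^2$. The same bound holds for $\langle\chi,\theta'\rangle$, so
$$\|\chi-\theta-\theta'\|^2\le4-4(1-2\delta^2)=8\delta^2.$$

Applying Lemma 5(a) to $\theta$ and $\theta'$ gives
$$\|\chi-\phi(a,a',e)-\phi(a,a'',e')\|\le5\delta.$$
Now exchange the roles of $a$ and $a'$. This changes neither $\chi$ nor $\phi(a,a',e)$, so the triangle inequality completes the proof. ∎

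Name the small core agents $a_1,a_2,w_0,w_1$, and let $\phi_e=\phi(a_1,a_2,e)$. On average, the vectors for different items have nearly disjoint supports.

**Lemma 7.** The coordinates can be partitioned into sets $U_e$, for $e\in E$, so that the numbers $\epsilon_e=\sum_{\omega\notin U_e}\phi_e(\omega)^2$ satisfy $\sum_e\epsilon_e\le484(c+1)\delta^2$.

*Proof.* Split $E$ into sets $E_0$ and $E_1$ of sizes $\lfloor\frac{c+1}2\rfloor$ and $\lceil\frac{c+1}2\rceil$. Let $Q_k$ be the block $\{w_k\}\cup E_k$. For $e\in E_k$, put
$$\theta_e=\psi(\{a_1,w_k,e\},Q_{1-k}).$$
Lemmas 5(a) and 6 give $\|\theta_e-\phi_e\|\le11\delta$.

For $e\in E_0$, serving $Q_0$ in the market $\{a_1,w_0,e\}$ leaves slack zero. By (4) and (5), it follows that $\theta_e\odot\theta_{e'}=0$ whenever $e\in E_0$ and $e'\in E_1$. So at each coordinate $\omega$, the values $\theta_e(\omega)$ vanish on one whole side of the split. Writing $Y_k(\omega)=\sum_{e\in E_k}\phi_e(\omega)^2$, we obtain
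$$\sum_\omega\min\{Y_0(\omega),Y_1(\omega)\}\le\sum_e\|\phi_e-\theta_e\|^2\le121(c+1)\delta^2.\tag{6}$$

Now choose the split uniformly at random. An ordered pair of distinct items lands in $E_0\times E_1$ with probability at least $1/4$. Fix $\omega$, and let $y_e=\phi_e(\omega)^2$ and $Y=\sum_ey_e$. If $Y>0$, then
$$\mathbf E\min\{Y_0,Y_1\}\ge\frac{\mathbf E[Y_0Y_1]}{Y}\ge\frac{Y^2-\sum_ey_e^2}{4Y}\ge\frac{Y-\max_ey_e}{4}.$$
Assign each $\omega$ to a set $U_e$ for which $y_e$ is largest. Then $\sum_e\epsilon_e=\sum_\omega(Y-\max_ey_e)$, and averaging (6) gives the bound. ∎

**Theorem 8.** Assume (A), and let $\eta=36000\log(2s)/\ell$. There is a market $X$ with $b\ge1$ active large agents and between $2$ and $b+1$ active small agents such that
$$\sum_i\pi_i(X)\le\eta\,bc/2.$$

*Proof.* Consider the core market $Z=\{a_1,a_2,B\}\cup E$. Let $X$ be its random extension, and let $\chi=\psi(Z,\emptyset)$. By (4),
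$$\|\chi\|^2=c+1-\mathbf E\,\pi_{\sigma B}(\sigma X).\tag{7}$$

For each $e\in E$, the market $Z$ is the disjoint union of $x_e=\{a_1,a_2,e\}$ and the block $P_e=\{B\}\cup(E\setminus\{e\})$. By Lemma 5, $\zeta_e=\psi(Z,P_e)$ is a unit vector within $2\delta$ of $\phi_e$. Hence $\langle\zeta_e,\phi_e\rangle\ge1-2\delta^2$. The coordinates outside $U_e$ contribute at most $\epsilon_e+2\delta\sqrt{\epsilon_e}\le2\epsilon_e+\delta^2$ to this inner product.

By (5), $\chi\odot\psi(x_e,P_e)=\zeta_e\odot\phi_e$. Sum this identity over $U_e$ and apply the Cauchy-Schwarz inequality. Since $\psi(x_e,P_e)$ is a unit vector,
$$\|\chi|_{U_e}\|\ge1-3\delta^2-2\epsilon_e.$$
Using $t^2\ge2t-1$, summing over $e$ and applying Lemma 7, we get
$$\|\chi\|^2\ge\sum_e(1-6\delta^2-4\epsilon_e)\ge(c+1)(1-1942\delta^2).$$
With (7) and $c+1\le3c/2$, this gives
$$\mathbf E\,\pi_{\sigma B}(\sigma X)\le1942(c+1)\delta^2\le\eta c/6.$$

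Given the market $\sigma X$, the agent $\sigma B$ is uniform among its $b$ active large agents. So $\frac1b\sum_i\pi_i(\sigma X)$ also has mean at most $\eta c/6$, and it exceeds $\eta c/2$ with probability at most $1/3$.

Let $a$ be the number of active small agents. Then $a-2$ and $b-1$ are independent and have the same binomial distribution, so $a\le b+1$ with probability at least $1/2$. Some outcome therefore meets both requirements. ∎

The proof uses only bundles of at most $c$ items. It thus also applies to programs that represent no larger bundles.

## 5 Applications

### 5.1 Exact Payments beyond Unit Demand

A *copy* of a valuation $v^\circ$ on $d$ items is obtained by identifying these with any $d$ items of $M$ and ignoring the rest.

**Theorem 9.** Let $v^\circ$ be a gross substitutes valuation on $d$ items that is not unit-demand. Suppose that an allocation program of size $s$ supports the VCG payoffs at every profile of unit-demand valuations and copies of $v^\circ$. Then
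$$\log(2s)\ge\frac1{36000}\left\lfloor\frac{\min\{n,m\}}{9d}\right\rfloor.$$

*Proof.* There are items $o_1,o_2$ and a number $\kappa>0$ such that $U=v^\circ(\{o_1,o_2\})$ is at least $v^\circ(\{o_k\})+\kappa$ for $k=1,2$. Otherwise no item would add value to the best item of a bundle, and submodularity would make $v^\circ$ unit-demand. Submodularity also gives $v^\circ(\{o_k\})\ge\kappa$. Let $H$ be the value of all $d$ items.

Take $c=2$ and $\ell=\lfloor\min\{n,m\}/(9d)\rfloor$, which we may assume is positive. We simulate the markets of Section 4.2. Multiply the valuations of the small agents by $\kappa$. Replace each large agent by $d$ new items and the following agents.

- An *owner* has valuation $v^\circ$ on the new items.
- Each new item other than $o_1,o_2$ has a *blocker*, who values only that item, at $H$.
- There are two unit-demand *helpers*. If the large agent is active, helper $k$ values $o_k$ and each wanted item at $\kappa$. Otherwise its valuation is zero.

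This uses at most $9d\ell$ agents and at most $9d\ell$ items. Call the active small agents and the helpers of active large agents *buyers*. There are $|W|+1$ buyers.

Give each blocker its item, each owner its pair $\{o_1,o_2\}$, and the wanted items to any $|W|$ buyers. This allocation is efficient, because item prices support it: $H$ on blocked items, $\kappa$ on wanted items and on the items in the pairs of active large agents, and $0$ elsewhere. Any one buyer can be left out, so the small agents have VCG payoff $0$.

If the owner of an inactive large agent is removed, the same prices support the remaining allocation. That owner's VCG payoff is therefore $U$. If the owner of an active large agent is removed, all buyers can be served. The result is supported by price $H$ on blocked items and $0$ elsewhere, so that owner's VCG payoff is $U-\kappa$.

Translate a regular allocation as follows. Small agents keep their bundles and blockers get their items. If a large agent has two items, its helpers get one each, in a fixed order, and its owner gets the pair. If it has none, helper $k$ gets $o_k$ and the owner gets nothing. This translation takes narrow sets to narrow sets.

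Now compute the slack under VCG payoffs. The wanted items contribute $\kappa|W|$, and the blockers contribute nothing. Each small agent and each served large agent contributes $-\kappa$ times its original value. An unserved large agent contributes $U-U=0$ if it is inactive, and $U-2\kappa-(U-\kappa)=-\kappa$ if it is active. The total is $\kappa$ times the original slack under the VCG payoffs, which give $1$ to each active large agent.

By Lemma 4, assumption (A) therefore holds with $\pi=\pi^*$. Theorem 8 gives $b\le\eta b$, so $\eta\ge1$. ∎

### 5.2 Payoffs

A program *guarantees share* $\lambda$ on a domain if, at every profile there, it supports payoffs with $\sum_i\pi_i\ge\lambda\sum_i\pi_i^*$.

**Theorem 10.** An allocation program of size $s$ guarantees share at most $O(\log(2s)/\min\{n,m\})$, even on valuations of the form $\min\{\gamma_i,|S\cap W|\}$ with $\gamma_i\le2$. If $s\ge(n+m)^5$, some program of size at most $s$ guarantees share $\Omega(\min\{1,(\log s)/n\})$ on all gross substitutes profiles.

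*Proof.* For the first claim, take $c=2$ and $\ell=\lfloor\min\{n,m\}/12\rfloor$. The claim is trivial if $\ell=0$. At each market the supported payoffs form a polytope, so we may choose a supported vector of largest sum. By Lemma 4 and Theorem 8, this sum is at most $\eta b$ at some market whose total VCG payoff is $b\ge1$.

For the second claim, let $t=\min\{n,\lfloor\frac15\log s\rfloor\}$. Let $\mathcal L$ partition $N$ into $\lceil n/t\rceil$ groups of at most $t$ agents. Then $P(\mathcal L)$ has size at most $4n(n+m)s^{1/5}\le s$. Some group holds at least a $t/(2n)$ fraction of the total VCG payoff, and Theorem 3 gives its members their VCG payoffs in full. ∎

### 5.3 Revenue

A program *guarantees ratio* $\lambda$ if, at every gross substitutes profile, it supports payoffs whose revenue is at most $\lambda\sum_ig_i$. Our construction rests on the next lemma, which is proved in Appendix A.

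**Lemma 11.** Under gross substitutes, let $p$ be the least Walrasian price vector for $N$. Let $\bar p_j$ be the highest price of an item in $S_j^*$, or zero if $S_j^*=\emptyset$. Then $\sum_j\bar p_j\le2\sum_jg_j$.

**Theorem 12.** There is an absolute constant $\varepsilon>0$ such that, if $\log(2s)\le\varepsilon n$, no allocation program of size $s$ guarantees a ratio below $\varepsilon m/\log(2s)$. If $s\ge(n+m)^5$, some program of size at most $s$ guarantees ratio $1+10\,m\log(2n)/\log s$.

*Proof.* Let $\ell=\lceil36000\log(2s)\rceil$ and $c=\lfloor m/(6\ell)\rfloor$. For small enough $\varepsilon$ we have $n\ge11\ell$. If $c<2$, the first claim follows for small $\varepsilon$ because (2) forces a ratio of at least $1$.

Otherwise, choose supported payoffs of largest sum at each market. Apply Lemma 4 and Theorem 8, in which now $\eta\le1$. At the resulting market $V(N)\ge bc$, so every supported revenue is at least $bc/2$. The VCG revenue is positive and at most $2b$. The ratio is therefore at least $c/4$.

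For the second claim, let $t=\min\{n,\lfloor\log s/(5\log(2n))\rfloor\}$, and let $\mathcal L$ consist of all sets of $t$ agents. Then $P(\mathcal L)$ has size at most $4(2n)^t(n+m)\le s$. If $t=n$, the ratio is $1$.

If $t<n$, let $p^0$ be the least Walrasian price vector, and let $L$ contain the $t$ agents with the largest bundles in $K^*$. Every other agent wins at most $m/(t+1)$ items. By Theorem 3 and Lemma 11, the program supports the revenue
$$\sum_{i\in L}g_i+\sum_{i\notin L}p^0(S_i^*)\le\Big(1+\frac{2m}{t+1}\Big)\sum_ig_i.\qquad∎$$

## 6 Conclusion

Lahaie and Lubin's separation of prices from payments saves an exponential factor over every fixed program that has the VCG payoffs as its dual variables. This holds as soon as one gross substitutes valuation, with its copies, is added to the unit-demand domain. When agents and items are comparable in number, subexponential programs cannot even guarantee a constant share of those payoffs on the gross substitutes domain.

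Several questions remain. Our revenue bounds differ by a factor $O(\log n)$, and our payoff bounds match only when $n=O(m)$. We do not know whether semidefinite programs can do better. Finally, the prices of Theorem 2 have a short description but are defined by a minimum over exponentially many sets. It would be useful to know whether prices with the same properties can always be evaluated in polynomial time.

## A Omitted Proof

*Proof of Lemma 11.* Give each agent its own dummy items, with zero price and zero value. Pad $S_i^*$ to a base $B_i$ of the matroid in (F3). Form a directed graph with an arc $e\to e'$ whenever, for some agent $i$, we have $e\in M\setminus B_i$, $e'\in B_i$, and $B_i+e-e'$ is a base. The bases $B_i$ are disjoint, so this agent is unique. Call it the *taker* of the arc.

Every item of positive price has a path to an element of price zero. Suppose not, and let $C$ be the set reachable from such an item. Then $C$ consists of real items with positive prices. For each $i$, the fundamental circuit of every $e\in C\setminus B_i$ lies in $C$, so $B_i\cap C$ spans $C$. Hence no demanded bundle of agent $i$ contains more items of $C$ than $S_i^*$ does. Lowering all prices in $C$ by the same small amount keeps every $S_i^*$ demanded, which contradicts the minimality of $p$.

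For each item $e$ of positive price, fix the first arc $e\to e^+$ of a shortest path to an element of price zero. Call this arc a *move*, with *gain* $p_e-p_{e^+}$. If $\bar p_j>0$, let *path $j$* follow moves from a most expensive item of $S_j^*$ until it reaches price zero. Its gains sum to $\bar p_j$.

We use the following exchange property (Schrijver, 2003, Theorem 39.13). Let $B$ be a base, and let $e_1,\dots,e_r\notin B$ and $e_1',\dots,e_r'\in B$ be distinct. If $B+e_k-e_l'$ is a base for $l=k$ and is not a base for $l>k$, then making all $r$ exchanges at once gives a base.

Shortest paths have no shortcuts. An agent can therefore make any subset of its moves on one path simultaneously and still hold a demanded bundle. Its value then changes by the sum of those gains. We now bound two kinds of moves.

First fix $j$, remove agent $j$, and make all moves on path $j$ whose taker is not $j$. Each item taken either belonged to $j$ or is released by the preceding move. The result is feasible for $N^{-j}$, so these gains sum to at most $g_j$.

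The remaining moves are those that lie on path $j$ and have taker $j$, for some $j$. They take distinct items, since each item has one move and each move has one taker. Each item taken has positive price, so it belongs to some agent other than its taker. Fix $i$, remove agent $i$, and make all the remaining moves that take items of $S_i^*$. Each agent $j\ne i$ makes only moves on path $j$, and the result is feasible for $N^{-i}$. These gains therefore sum to at most $g_i$.

Summing the first bound over $j$ and the second over $i$ gives $\sum_j\bar p_j\le2\sum_jg_j$. ∎
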